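\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mx}{mx}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\herdisc}{herdisc}
\DeclareMathOperator*{\median}{median}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{innerrestate}{Restatement of Theorem}
\newenvironment{restate}[1]
  {\renewcommand\theinnerrestate{#1}\innerrestate}{\endinnerrestate}

\title{Factorization is Optimal for Every Workload\\ under Long Continual Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

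\begin{abstract}
The optimal $\ell_\infty$ error of a single differentially private counter under continual observation was recently determined by Bairaktari, Dahl and Larsen and by Harrison and Leeman. We ask what continual observation costs for an arbitrary workload $W$ of linear queries.

For a single release, the factorization norm $\gamma_2(W)$ can miss the optimal error by an unbounded factor. We show that for continual release it is correct up to constants, once the stream length $n$ is at least a fixed power of the size of $W$. For fixed $\eps$, the optimal error is $\Theta(\gamma_2(W)\log^{3/2}n\sqrt{\log(1/\delta)})$ when $1/n\le\delta\le1/4$, and $\Theta(\gamma_2(W)\log^2n)$ under pure DP. The lower bounds hold for all mechanisms and for workloads of any size. The pure-DP upper bound comes from flattening the tails of Gaussian noise.

We also prove a product theorem: for fixed $\eps$ and $\delta>0$, tensoring any workload with $W$ multiplies its optimal error by $\Omega(\gamma_2(W))$. For such parameters, continual observation multiplies the error of every workload, at every stream length, by $\Omega(\log n)$ and by $O(\log^{3/2}n)$. Both extremes occur.
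\end{abstract}

\section{Introduction}

Suppose that a hospital publishes a table of statistics about its patients, and then decides to refresh the table every day. How much accuracy must it give up to keep the same privacy guarantee? When the table has one entry, this is the problem of \emph{private continual counting}~\cite{DNPR10,CSS11}. Bairaktari, Dahl and Larsen~\cite{BDL26} proved that the binary tree mechanism solves it optimally. For fixed privacy parameters, the expected maximum error over $n$ steps is $\Theta(\log^{3/2}n)$ under approximate differential privacy (DP) and $\Theta(\log^2n)$ under pure DP. Harrison and Leeman~\cite{HL26} obtained the pure bound concurrently, and found the dependence on $\delta$.

A general table is described by a \emph{workload} $W\in\R^{m\times k}$, with a row for each query and a column for each type of individual. The usual measure of its difficulty is the factorization norm
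\[
\gamma_2(W)=\min\Big\{\max_q\|u_q\|_2\cdot\max_j\|v_j\|_2\ :\ W_{qj}=\langle u_q,v_j\rangle\text{ for all }q,j\Big\}.
\]
For one release with fixed $\eps$ and $\delta>0$, Gaussian noise gives maximum error $O(\gamma_2(W)\sqrt{\log 2m})$~\cite{NTZ13,ENU20}. The factor $\sqrt{\log 2m}$ is unnecessary for histograms and for the workload of $m$ arbitrary counting queries~\cite{GKM21,DK22}. By~\cite{BDL26} it is necessary for prefix sums. So $\gamma_2(W)$ does not determine the error of one release.

Prefix sums are present in every continually released workload. This suggests two questions. Does the lower bound of~\cite{BDL26} rule out all improvements over factorization once a workload is observed continually? And does every workload pay for continual observation, or can the noise needed for one release already suffice for all $n$? We show that factorization becomes optimal for every workload on long streams, and that for fixed $\delta>0$ every workload pays. Table~\ref{tab} gives the bounds.

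\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Setting} & \textbf{Size of $W$} & \textbf{Earlier Lower Bound} & \textbf{This Paper}\\
\midrule
$\delta=0$ & $mk\le n^{O(1)}$ & $\gamma\log n+w\log^2n$ & $\Theta(\gamma\log^2n)$\\[2pt]
$\frac1n\le\delta\le\frac14$ & $m\le n^{O(1)}$ & $\gamma\log n+w\log^{3/2}n\sqrt{\log(1/\delta)}$ & $\Theta(\gamma\log^{3/2}n\sqrt{\log(1/\delta)})$\\[2pt]
fixed $\delta>0$ & any & $e_1$ & $\Omega(e_1\log n)$, $O(e_1\log^{3/2}n)$\\
\bottomrule
\end{tabular}
\caption{Error of continual release for fixed $\eps\in(0,1]$. Here $\gamma=\gamma_2(W)$, $w=\max_{q,j}|W_{qj}|\le\gamma$, and $e_1$ is the optimal error of one release. The terms with $w$ come from embedding one counter~\cite{BDL26,HL26}. The term $\gamma\log n$ is what the arguments for squared error give~\cite{ENU20,HUU23}.}
\label{tab}
\end{table}

We now fix the model. A stream is a matrix $x\in\{0,1\}^{n\times k}$, where $x_{tj}=1$ means that an individual of type $j$ arrives at time $t$. Let $A=A_n$ be the $n\times n$ lower triangular matrix of ones. The answers due at time $t$ form row $t$ of $AxW^\top$, so continual release of $W$ is the workload $A\otimes W$. Two inputs are neighbors if they differ in one entry.

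\begin{definition}[\cite{DMNS06}]
A mechanism $M$ is $(\eps,\delta)$-DP if $\Pr[M(x)\in E]\le e^\eps\Pr[M(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$. For a matrix $B$, let
\[
\err^{\eps,\delta}(B)=\inf_M\max_x\E\|M(x)-Bx\|_\infty,
\]
where $M$ ranges over $(\eps,\delta)$-DP mechanisms and $x$ over binary inputs.
\end{definition}

The infimum allows mechanisms that see the whole stream. The mechanisms we construct are online, for streams fixed in advance. Throughout, $0\le\eps\le1$ and $0\le\delta\le1/4$ are not both zero. Following~\cite{HL26}, put
\[
\eta=\max\{\eps,\delta\},\qquad \Lambda=\ln(n\eta),\qquad U=1+\min\{\Lambda,\ln(\eta/\delta)\},\qquad \Phi=\frac{\Lambda^{3/2}\sqrt U}{\eta},
\]
with $\ln(\eta/0)=\infty$. When $n\eta$ is large, a single counter has optimal error $\Theta(\Phi)$~\cite{HL26}. Our first result multiplies this lower bound by the factorization norm.

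\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ such that, if $n\eta\ge C$, then every real matrix $W$ satisfies
\[
\err^{\eps,\delta}(A\otimes W)\ge c\,\gamma_2(W)\,\Phi .
\]
\end{theorem}

The bound is attained on long streams.

\begin{theorem}\label{thm:upper}
If $n\eta\ge C$ and $mk\le(n\eta)^\kappa$, then for every $W\in\R^{m\times k}$ there is an online $(\eps,\delta)$-DP mechanism for $A\otimes W$ with error $O_\kappa(\gamma_2(W)\,\Phi)$.
\end{theorem}

For $\delta\ge1/n$ this is the usual Gaussian mechanism. The content of Theorem~\ref{thm:upper} is the case of smaller $\delta$, including pure DP. There Laplace noise pays for $\ell_1$ sensitivity, which can be much larger than the $\ell_2$ sensitivity that $\gamma_2$ measures.

\paragraph{A Product Theorem.}
To compare continual release with a single release at any stream length, we prove an inequality for arbitrary pairs of workloads.

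\begin{theorem}\label{thm:product}
For all real matrices $B$ and $W$,
\[
\err^{\eps,\delta}(B\otimes W)\ge\frac{\delta}{100}\,\gamma_2(W)\,\err^{\eps,\delta}(B).
\]
\end{theorem}

The prefix-sum matrix can play either role here. The two choices give the two terms of the following lower bound.

\begin{theorem}\label{thm:price}
Fix $\eps$ and $\delta>0$, and write $\err=\err^{\eps,\delta}$. For every $W$ and every $n\ge2$,
\[
\Omega\big(\err(W)\log n+\gamma_2(W)\log^{3/2}n\big)\ \le\ \err(A\otimes W)\ \le\ O\big(\err(W)\log^{3/2}n\big).
\]
If Gaussian noise is optimal up to a constant factor for one release of $W$, then the lower bound is tight for every $n$.
\end{theorem}

For $W=A_k$ with $2\le k\le n$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the ratio $\err(A\otimes W)/\err(W)$ is $\Theta(\log^{3/2}n/\sqrt{\log k})$. So every order between $\log n$ and $\log^{3/2}n$ occurs. For a given workload of superpolynomial size, we do not in general determine where in this range its ratio lies. Under pure DP the ratio can be $O(1)$, as we show in Section~\ref{sec:product}.

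\paragraph{Range Counting and Hereditary Discrepancy.}
Dominance counting on the grid $[n]^d$ is the workload $A^{\otimes d}$. The norm $\gamma_2$ is multiplicative under tensor products~\cite{LSS08}, and $\gamma_2(A)=\Theta(\log n)$~\cite{MNT20}. For fixed $d$ and $\eps$, the optimal pure-DP error is therefore $\Theta(\log^{d+1}n)$. Laplace noise on a range tree gives $O(\log^{(3d+1)/2}n)$, so it is suboptimal in every dimension $d\ge2$.

Lemma~\ref{lem:oneshot} below and the bound $\gamma_2(B)=O(\log n\cdot\herdisc(B))$ of~\cite{MNT20} also give $\err^{\eps,0}(B)=O(\herdisc(B)\log^2(n)/\eps)$ for every $n\times n$ matrix $B$. Thus the pure-DP lower bound of~\cite{BDL26} is the largest possible separation from hereditary discrepancy among square matrices. That paper proves the corresponding statement for approximate DP.

\paragraph{Overview.}
Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:product} proves Theorems~\ref{thm:product} and~\ref{thm:price}. Two auxiliary lemmas are proved in the appendices.

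\section{Related Work}

\paragraph{Private Continual Counting.}
The closest works are~\cite{BDL26,HL26}, which treat $W=(1)$, and the proof of Theorem~\ref{thm:lower} builds on both. From~\cite{BDL26} we take the comparison of maxima over subtrees that avoid the changed input, the accumulation of these differences along paths, and the use of the median-of-three inequality of~\cite{LPT21}. From~\cite{HL26} we take the random repeated input, the four-ary form of the tree, the clipped score and the choice of parameters. Both papers draw on the tree decoder of~\cite{GKKMW23}. What we add is a way to combine the queries that gains the whole factor $\gamma_2(W)$.

\paragraph{General Workloads.}
Factorization mechanisms originate in~\cite{LHRMM10}. They are optimal or nearly optimal for squared error in several models~\cite{NTZ13,ENU20,HUU23,NT24}. For maximum error these results leave a gap of at least $\sqrt{\log m}$. Under pure DP, the geometric mechanisms of~\cite{HT10,BDKT12,NTZ13} are within polylogarithmic factors of the optimal Euclidean error. See~\cite{Zou26} for recent work on pure DP for general statistical queries. Our pure-DP noise is a multivariate form of Huber's density~\cite{Hub81}. Its analysis uses a fact known from the sampling literature, that the gradient of a smooth potential is subgaussian~\cite{AC24}.

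\paragraph{Products and Fisher Information.}
For squared error, product theorems follow from the multiplicativity of $\gamma_2$~\cite{LSS08}. This does not suffice for Theorem~\ref{thm:product}, since $\err(B)$ can be much larger than $\gamma_2(B)$. The lower bound in Theorem~\ref{thm:price} has the shape of Chevet's inequality for Gaussian tensors~\cite{Che78}, but it holds for all mechanisms. We use Huber's variational definition of Fisher information~\cite{Hub81}. Smirnov and Vershynin~\cite{SV26} optimize the Fisher information of a density on a convex body for a related purpose in online discrepancy.

\paragraph{Other Continual Problems.}
For nonlinear statistics, continual observation can cost a factor polynomial in $n$~\cite{JRSS23}. Nikolov, Tang and Ullman~\cite{NTU26} study factorization when the queries arrive online.

\section{Proof Overview and Main Ideas}\label{sec:overview}

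\paragraph{The Obstacle to a Direct Reduction.}
Write $\gamma=\gamma_2(W)$. To turn a mechanism for $A\otimes W$ into a counter, we could use a single type $j$ and apply a linear functional to the $m$ answers at each time. Duality for $\gamma_2$ supplies functionals that reduce the standard deviation by a factor $\gamma$, on average over $j$. However, a bound on the standard deviation at each time gives little control of the maximum over all times. This route loses the factor $\sqrt{\log n}$ that separates maximum error from squared error.

\paragraph{Taking Maxima First.}
We reverse the order of the two steps. For each query separately, we compare maxima of its error over sibling intervals in a tree of height $h\approx\log n$. If the maximum error is $\alpha$, a typical difference has size $O(\alpha/h)$. These differences are nonlinear in the output, but they respond exactly linearly to a change of the input in a third sibling. The vector of all $m$ differences therefore moves along a column of $W$. At this point the factor $h$ has been gained and second moments suffice. A linear functional reduces the noise to $O(\alpha/(h\gamma))$, and the attack on one counter finishes the proof.

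\paragraph{Balancing Rows against Columns.}
Different queries may place their noise at different nodes of the tree. At a typical node we control only an average of their standard deviations. Moreover, the type under attack must be the same at all nodes. We handle both points with the optimality condition for $\gamma_2$: in an optimal factorization, a suitable random row vector and a suitable random column vector have the same second moment matrix. These two distributions depend only on $W$.

\paragraph{Flattening Gaussian Tails.}
Gaussian noise violates pure DP outside a polytope, where its log-density is too steep in the direction of some column. We continue the log-density beyond the polytope with bounded slope. The concern is that the new tails might carry almost all the mass. But the modification does not increase the curvature, so the slope in each direction is still subgaussian under the \emph{new} distribution. A union bound over the columns shows that the new distribution rarely leaves the polytope.

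\paragraph{Releasing One Random Query.}
For the product theorem we measure privacy by Fisher information, which is a quadratic form in the direction of the change. Its average over the columns of $W$ can thus be exchanged for an average over the rows. It follows that the part of the output belonging to one random query of $W$ carries a factor $\gamma^2$ less information than the privacy constraint allows. Its noise can be divided by $\gamma$ and still protects $B$.

\section{Formal Lower Bound Proof for Arbitrary Workloads}\label{sec:lower}

\begin{restate}{\ref{thm:lower}}
If $n\eta\ge C$, then $\err^{\eps,\delta}(A\otimes W)\ge c\,\gamma_2(W)\,\Phi$ for every real matrix $W$.
\end{restate}

Assume $W\ne0$. Let $\gamma=\gamma_2(W)$, let $d$ be the rank of $W$, and let $w_1,\dots,w_k$ be its columns.

\paragraph{Balanced Factorizations.}
The next lemma is a form of the standard duality for $\gamma_2$ (compare~\cite{LSS08}). Appendix~\ref{app:balanced} gives a proof.

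\begin{lemma}\label{lem:balanced}
There are vectors $u_1,\dots,u_m,v_1,\dots,v_k$ in the unit ball of $\R^d$ with $W_{qj}=\gamma\langle u_q,v_j\rangle$, and distributions $p$ on $[m]$ and $r$ on $[k]$, such that
\[
\E_{q\sim p}\,u_qu_q^\top=\E_{j\sim r}\,v_jv_j^\top .
\]
Both distributions are supported on indices whose vectors have length exactly one.
\end{lemma}

Let $L$ be the $m\times d$ matrix with rows $u_q$. It has rank $d$, and $w_j=\gamma Lv_j$. The right-hand side of the following inequality averages standard deviations rather than variances, which is what the tree will supply.

\begin{lemma}\label{lem:measure}
For every positive definite $m\times m$ matrix $\Sigma$ there are vectors $\psi_j$, for $j$ in the support of $r$, such that $\langle\psi_j,w_j\rangle=1$ and
\[
\E_{j\sim r}\sqrt{\psi_j^\top\Sigma\psi_j}\ \le\ \frac1\gamma\,\E_{q\sim p}\sqrt{\Sigma_{qq}} .
\]
\end{lemma}

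\begin{proof}
Let $G=L^\top\Sigma^{-1}L$, which is positive definite, and let $\psi_j=\Sigma^{-1}w_j/(w_j^\top\Sigma^{-1}w_j)$. Since $v_j$ is a unit vector, Jensen's inequality in an eigenbasis of $G$ gives
\[
\gamma\sqrt{\psi_j^\top\Sigma\psi_j}=(v_j^\top Gv_j)^{-1/2}\le v_j^\top G^{-1/2}v_j .
\]
By Lemma~\ref{lem:balanced} and Cauchy--Schwarz,
\[
\E_{j\sim r}\,v_j^\top G^{-1/2}v_j=\E_{q\sim p}\,u_q^\top G^{-1/2}u_q\le\E_{q\sim p}\sqrt{u_q^\top G^{-1}u_q}.
\]
Finally, $\Sigma^{-1/2}LG^{-1}L^\top\Sigma^{-1/2}$ is an orthogonal projection. Hence $LG^{-1}L^\top\preceq\Sigma$, and the diagonal entries satisfy $u_q^\top G^{-1}u_q\le\Sigma_{qq}$.
\end{proof}

\paragraph{From a Mechanism to a Noise Matrix.}
Let $M$ be an $(\eps,\delta)$-DP mechanism for $A\otimes W$ with error at most $\alpha$, where $0<\alpha<\infty$. With $c_0=10^{-4}$, set
\[
D=\max\{1,\lfloor c_0U/\eta\rfloor\},\qquad h=\lfloor\log_4(n/D)\rfloor,\qquad N=4^h,\qquad \delta_D=\delta\sum_{i=0}^{D-1}e^{i\eps}.
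\]
If $C$ is large enough, then
\begin{equation}\label{eq:params}
D\ge\frac{c_0U}{2\eta},\qquad \eps D\le1+c_0U,\qquad h\ge\frac\Lambda2,\qquad \delta_D\le\frac14 .
\end{equation}
The first two bounds are immediate. The third holds because $D\le U/\eta$, so that $n/D\ge e^\Lambda/(1+\Lambda)$. The fourth is clear if $D=1$. Otherwise $\delta/\eta\le e^{1-U}$ gives $\delta_D\le\delta De^{\eps D}\le c_0Ue^{1-U+c_0U}\le1/4$.

Let $X\in\{0,1\}^{N\times k}$ have independent entries, each equal to $1$ with probability $0.99$. Form a stream $\bar X$ by repeating each row $D$ times and padding with zero rows. Let $Z\in\R^{N\times m}$ consist of rows $D,2D,\dots,ND$ of the error $M(\bar X)-A\bar XW^\top$, so that $\E\|Z\|_\infty\le\alpha$. Write $Z_q$ for column $q$ of $Z$.

For $t\in[N]$ let $a_t\in\R^N$ be the indicator of $\{t,\dots,N\}$, and put $\theta_{t,j}=Da_tw_j^\top$. Let $\mathbf Z=(Z^{(1)},Z^{(2)},Z^{(3)})$ be three independent copies of $Z$. We write $\mathbf Z+\theta_{t,j}$ for the triple with every copy shifted.

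\begin{lemma}\label{lem:shift}
For all $t,j$ and every event $E$,
\[
\Pr[\mathbf Z+\theta_{t,j}\in E]\le10^6e^{3\eps D}\Pr[\mathbf Z\in E]+0.6 .
\]
\end{lemma}

\begin{proof}
Fix all entries of $X$ except $X_{tj}$. The matrix $Z+\theta_{t,j}$ when $X_{tj}=1$ and the matrix $Z$ when $X_{tj}=0$ are the same function of the output of $M$. The two streams differ in $D$ entries. Group privacy and averaging over the other entries give, for every event $E'$,
\[
\Pr[Z+\theta_{t,j}\in E']\le0.01+e^{\eps D}\Pr[Z\in E'\mid X_{tj}=0]+\delta_D\le100e^{\eps D}\Pr[Z\in E']+0.26 .
\]
So the law of $Z+\theta_{t,j}$ has a part of mass at least $0.74$ that is bounded by $100e^{\eps D}$ times the law of $Z$. The threefold product of this part has mass at least $0.74^3>0.4$.
\end{proof}

\paragraph{Differences of Maxima.}
Consider the four-ary tree of intervals of $[N]$. For a node $P$ and $z\in\R^N$, let $\mx_P(z)=\max_{t\in P}z_t$. Let $P_1,\dots,P_4$ be the children of $P$ from left to right. We group them into two \emph{forks}, and give each fork $e$ a statistic that reads only the other two children:
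\[
\Delta_e=\mx_{P_3}-\mx_{P_1}\ \text{ for }e=\{P_2,P_4\},\qquad
\Delta_e=\mx_{P_4}-\mx_{P_2}\ \text{ for }e=\{P_1,P_3\}.
\]
Step $l\in[h]$ of the path from the root to a leaf $t$ enters a child in some fork $e_l=e_l(t)$. Let $\omega_l=\omega_l(t)$ be $1$ if that child is $P_2$ or $P_3$, and $0$ otherwise. The vector $a_t$ is constant on each of the two children read by $\Delta_{e_l}$, and its two values differ exactly when $\omega_l=1$. Hence
\begin{equation}\label{eq:equivariant}
\Delta_{e_l}(z+sa_t)=\Delta_{e_l}(z)+s\,\omega_l\qquad\text{for all }s\in\R .
\end{equation}
For uniform $t$, the bit $\omega_l$ is uniform given $e_l$ and the earlier steps.

\begin{lemma}\label{lem:accumulate}
For every $z\in\R^N$ and uniform $t$, we have $\E_t\sum_{l=1}^h|\Delta_{e_l}(z)|\le4\|z\|_\infty$.
\end{lemma}

\begin{proof}
The two forks $e,e'$ below $P$ satisfy $|\Delta_e|+|\Delta_{e'}|\le\sum_{i=1}^4(\mx_P-\mx_{P_i})$. So given that step $l$ starts at $P$, the mean of $|\Delta_{e_l}|$ is at most twice the mean decrease of $\mx$ in that step. The decreases along the path sum to $\mx_{[N]}(z)-z_t\le2\|z\|_\infty$.
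\end{proof}

\paragraph{Combining the Queries.}
Put $\sigma_{e,q}=\E|\Delta_e(Z_q)|$ and $\sigma=4\alpha/h$. By Lemma~\ref{lem:accumulate}, for uniform $t$ and $l$,
\begin{equation}\label{eq:sigma}
\E_{t,l}\,\sigma_{e_l,q}\le\sigma\qquad\text{for every }q .
\end{equation}
Define $y_e=y_e(\mathbf Z)\in\R^m$ by $y_{e,q}=\median_{i=1,2,3}\Delta_e(Z^{(i)}_q)$. The square of the median of three numbers is at most the sum of the absolute values of their pairwise products. By independence, $\E y_{e,q}^2\le3\sigma_{e,q}^2$, which is the inequality of~\cite{LPT21}.

Apply Lemma~\ref{lem:measure} to $\Sigma_e=\E[y_ey_e^\top]+\sigma^2I$ to obtain deterministic vectors $\psi_{e,j}$, and define
\[
\xi_{e,j}(\mathbf Z)=\frac1D\langle\psi_{e,j},y_e(\mathbf Z)\rangle .
\]
From now on $t$ is uniform, $j\sim r$, and $t,j,\mathbf Z$ are independent. We have $\E_{\mathbf Z}|\langle\psi_{e,j},y_e\rangle|\le(\psi_{e,j}^\top\Sigma_e\psi_{e,j})^{1/2}$ and $\sqrt{(\Sigma_e)_{qq}}\le2\sigma_{e,q}+\sigma$. Lemma~\ref{lem:measure} and~\eqref{eq:sigma} therefore give
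\begin{equation}\label{eq:nu}
\E\,\frac1h\sum_{l=1}^h|\xi_{e_l,j}(\mathbf Z)|\le\nu,\qquad\text{where }\nu:=\frac{3\sigma}{\gamma D}=\frac{12\alpha}{\gamma Dh}.
\end{equation}
Adding $\theta_{t,j}$ moves column $q$ of each copy by $DW_{qj}a_t$. By~\eqref{eq:equivariant}, it moves $y_{e_l}$ by $D\omega_lw_j$. Thus
\begin{equation}\label{eq:signal}
\xi_{e_l,j}(\mathbf Z+\theta_{t,j})=\xi_{e_l,j}(\mathbf Z)+\omega_l .
\end{equation}

\paragraph{The Privacy Attack.}
Set $\lambda=3\eps D+200$ and $R=\sqrt{h/(32\lambda)}$. By~\eqref{eq:params}, $\lambda\le204+3c_0\Lambda$ and $h\ge\Lambda/2$, so $R\ge2$ if $C$ is large enough. Let $\clip$ denote truncation to $[-R,R]$, and define the score
\[
S_{t,j}(\mathbf Z)=\sum_{l=1}^h(2\omega_l-1)\clip\big(\xi_{e_l,j}(\mathbf Z)\big).
\]
For fixed $j$ and $\mathbf Z$, the partial sums form a martingale in the steps of the path, with increments bounded by $R$. Azuma's inequality gives $\Pr[S_{t,j}(\mathbf Z)\ge h/4]\le e^{-h/(32R^2)}=e^{-\lambda}$. We apply Lemma~\ref{lem:shift} for each $t,j$ and average, obtaining
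\begin{equation}\label{eq:privacy}
\Pr[S_{t,j}(\mathbf Z+\theta_{t,j})\ge h/4]\le10^6e^{-200}+0.6\le0.7 .
\end{equation}

For the opposite bound, abbreviate $\xi_l=\xi_{e_l,j}(\mathbf Z)$. By~\eqref{eq:signal}, the shift does not decrease any term of the score, and it increases term $l$ by exactly $\omega_l$ if $|\xi_l|\le R-1$. Hence
\[
S_{t,j}(\mathbf Z+\theta_{t,j})\ \ge\ \frac h2+\sum_{l=1}^h(2\omega_l-1)\Big(\clip(\xi_l)+\frac12\Big)-\big|\{l:|\xi_l|>R-1\}\big| .
\]
The sum is a martingale with increments bounded by $2R$, so its expected absolute value is at most $2R\sqrt h$. By~\eqref{eq:nu}, the last count has expectation at most $h\nu/(R-1)\le2h\nu/R$. Markov's inequality now gives
\[
\Pr[S_{t,j}(\mathbf Z+\theta_{t,j})<h/4]\le\frac{8R}{\sqrt h}+\frac{8\nu}R\le0.1+\frac{8\nu}R .
\]
Together with~\eqref{eq:privacy}, this forces $\nu\ge R/40$. Using~\eqref{eq:params} and $\lambda\le204U$, we conclude that
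\[
\alpha\ \ge\ \frac{\gamma DhR}{480}\ =\ \Omega\Big(\gamma\cdot\frac U\eta\cdot\Lambda\cdot\sqrt{\frac\Lambda U}\Big)=\Omega(\gamma\Phi).
\]
This proves Theorem~\ref{thm:lower}. \qed

\medskip
If at most one individual may arrive per step, we can spread each row of the stream over $k$ steps. The theorem then holds with $\lfloor n/k\rfloor$ in place of $n$.

\section{Formal Upper Bound Proof and Extension to Pure Differential Privacy}\label{sec:upper}

\begin{restate}{\ref{thm:upper}}
If $n\eta\ge C$ and $mk\le(n\eta)^\kappa$, there is an online $(\eps,\delta)$-DP mechanism for $A\otimes W$ with error $O_\kappa(\gamma_2(W)\,\Phi)$.
\end{restate}

\paragraph{Flattened Gaussian Noise.}
We first show that Gaussian noise is close to noise that satisfies pure DP. The distance depends on the number of directions to be protected, and not on the dimension.

\begin{lemma}\label{lem:flat}
Let $v_1,\dots,v_k$ lie in the unit ball of $\R^d$, let $\eps,s>0$, and let $g\sim N(0,s^2I)$. There is a random vector $Y$ with a log-concave density $f$ such that $f(z\pm v_j)\le e^\eps f(z)$ for all $z$ and $j$, and
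\[
\Pr[Y\in E]\le\Pr[g\in E]+2ke^{-\eps^2s^2/2}\qquad\text{for every event }E .
\]
\end{lemma}

\begin{proof}
Let $K=\{z:|\langle v_j,z\rangle|\le\eps s^2\text{ for all }j\}$, and let $\Pi$ be the Euclidean projection onto $K$. Define
\[
V(z)=\frac1{s^2}\max_{y\in K}\Big(\langle y,z\rangle-\frac{\|y\|_2^2}2\Big)=\frac{\|z\|_2^2-\dist(z,K)^2}{2s^2},
\]
and let $f$ be proportional to $e^{-V}$. The function $V$ is convex. It grows at least linearly because $K$ contains a ball around the origin, so $f$ is well defined. Its gradient is $\nabla V=\Pi/s^2$. Thus $|\langle v_j,\nabla V\rangle|\le\eps$ everywhere, which gives the first claim.

Since $\Pi$ is $1$-Lipschitz, for every real $a$ we have
\[
V(z-av_j)\le V(z)-a\langle v_j,\nabla V(z)\rangle+\frac{a^2}{2s^2}.
\]
Negate, exponentiate and integrate over $z$. Translation does not change $\int e^{-V}$, so
\[
\E\exp\big(a\langle v_j,\nabla V(Y)\rangle\big)\le e^{a^2/(2s^2)} .
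\]
Taking $a=\pm\eps s^2$ gives $\Pr[|\langle v_j,\nabla V(Y)\rangle|\ge\eps]\le2e^{-\eps^2s^2/2}$. If $Y\notin K$, then $\Pi(Y)$ lies on the boundary of $K$, so $|\langle v_j,\nabla V(Y)\rangle|=\eps$ for some $j$. Hence $\Pr[Y\notin K]\le2ke^{-\eps^2s^2/2}$.

Finally, $V(z)\le\|z\|_2^2/(2s^2)$, with equality on $K$. So $\int e^{-V}$ is at least the Gaussian normalizing constant, and on $K$ the density $f$ is at most the density of $g$.
\end{proof}

\begin{lemma}\label{lem:oneshot}
For every $B\in\R^{m\times k}$ there is a random vector $Z$ such that $x\mapsto Bx+Z$ is $(\eps,\delta)$-DP for integer inputs at $\ell_1$ distance one, and
\[
\E\|Z\|_\infty=O\Big(\frac{\gamma_2(B)}\eta\sqrt{\ln(2m)}\,\sqrt{1+\min\{\ln k,\ln(\eta/\delta)\}}\Big).
\]
\end{lemma}

\begin{proof}
Write column $j$ of $B$ as $\gamma_2(B)Lv_j$, where the $v_j$ and the rows of $L$ have length at most one. We add noise to $\sum_jx_jv_j$ and then apply $\gamma_2(B)L$. For $g\sim N(0,s^2I)$ we have $\E\|Lg\|_\infty\le s\sqrt{2\ln(2m)}$.

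Suppose first that $\ln(\eta/\delta)\le\ln k$. We add $g$ with $s=\sqrt{8(1+\ln(\eta/\delta))}/\eta$, and the privacy calculation is standard. If $\eps\le\delta$, a shift by $v_j$ has total variation distance at most $1/s\le\delta$. Otherwise the privacy loss is $\mathcal L\sim N(\mu^2/2,\mu^2)$ for some $\mu\le1/s\le\eps$. The additive privacy term is then at most $\E(\mathcal L-\eps)_+\le\eps e^{-\eps^2s^2/8}\le\delta$.

In the remaining case $\eta=\eps$. We add the vector $Y$ of Lemma~\ref{lem:flat} with $s=\sqrt{2\ln(16k)}/\eps$, which gives $(\eps,0)$-DP. By that lemma and Markov's inequality,
\[
\Pr\big[\|LY\|_\infty>8s\sqrt{2\ln(2m)}\big]\le\tfrac18+\tfrac18 .
\]
By Borell's lemma~\cite{Bor74}, if a seminorm of a log-concave random vector is at most $a$ with probability at least $3/4$, then its mean is $O(a)$. Hence $\E\|LY\|_\infty=O(s\sqrt{\ln(2m)})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
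Group the time steps into blocks of length $\beta=\lceil1/(k\eta)\rceil$. The number $N$ of complete blocks satisfies $1\le N\le nk\eta$. Draw in advance the noise of Lemma~\ref{lem:oneshot} for $A_N\otimes W$, whose input is the matrix of block totals. At each time, output the noisy answers for the last complete block, or zero if there is none. This mechanism is online and $(\eps,\delta)$-DP.

The omitted steps change an answer by at most $(\beta-1)k\max_{q,j}|W_{qj}|\le\gamma_2(W)/\eta$. Tensoring the binary tree factorization of $A_N$ with an optimal one of $W$ gives $\gamma_2(A_N\otimes W)=O(\gamma_2(W)\ln(2N))$. The matrix has $Nm$ rows and $Nk$ columns, and $\ln(2Nmk)=O_\kappa(\Lambda)$. So the noise has expected maximum $O_\kappa(\gamma_2(W)\Lambda\sqrt\Lambda\sqrt U/\eta)$.
\end{proof}

Applying Lemma~\ref{lem:oneshot} directly to $A\otimes W$ gives the upper bound in the second row of Table~\ref{tab}, where $k$ is unrestricted.

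\section{Formal Proof of the Product Theorem}\label{sec:product}

\begin{restate}{\ref{thm:product}}
For all real matrices $B$ and $W$, $\err^{\eps,\delta}(B\otimes W)\ge\frac\delta{100}\gamma_2(W)\err^{\eps,\delta}(B)$.
\end{restate}

\paragraph{Fisher Information.}
For a random vector $Z$ and a direction $b$, let $\I_Z(b)$ be the least $J\ge0$ such that
\[
\big(\E\,\partial_bf(Z)\big)^2\le J\cdot\E f(Z)^2
\]
for all bounded $C^1$ functions $f$ with bounded gradient. It is $\infty$ if there is no such $J$. When it is finite, the Riesz representation theorem gives a unique $s_b$ in $L^2$ of the law of $Z$ with $\E\,\partial_bf(Z)=\E f(Z)s_b(Z)$. The function $s_b$ is linear in $b$, has mean zero, and satisfies $\I_Z(b)=\E s_b(Z)^2$. We use five standard properties.

\begin{enumerate}
\item[(a)] The directions of finite information form a subspace, on which $\I_Z$ is a quadratic form. This follows from the linearity of $s_b$.
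\item[(b)] For a linear map $T$ and a fixed vector $z$, $\I_{TZ+z}(Tb)\le\I_Z(b)$. To see this, compose $f$ with the map. In particular, $\I_{aZ}(b)=\I_Z(b)/a^2$ for $a>0$.
\item[(c)] The information of a mixture is at most the average information of its components, by Cauchy--Schwarz.
\item[(d)] For independent $Z_1,\dots,Z_H$, we have $\I_{(Z_1,\dots,Z_H)}(b_1,\dots,b_H)\le\sum_l\I_{Z_l}(b_l)$, since the variables $s_{b_l}(Z_l)$ are orthogonal.
\item[(e)] The total variation distance between $Z$ and $Z+b$ is at most $\frac12\sqrt{\I_Z(b)}$. Indeed, for $|f|\le1$ we have $\E f(Z+b)-\E f(Z)=\int_0^1\E\,\partial_bf(Z+ab)\,da\le\sqrt{\I_Z(b)}$.
\end{enumerate}

Define
\[
F(B)=\inf\big\{\E\|Z\|_\infty\ :\ \I_Z(b)\le1\text{ for every column }b\text{ of }B\big\}.
\]
For fixed $\delta>0$ this quantity can replace the private error. The proof is in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
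For every $B$, we have $2\delta\err^{\eps,\delta}(B)\le F(B)\le200\err^{\eps,\delta}(B)$.
\end{lemma}

\paragraph{Keeping One Random Query.}
For $F$, the product inequality holds with constant one. Together with Lemma~\ref{lem:smooth}, it gives Theorem~\ref{thm:product}.

\begin{lemma}\label{lem:product}
For all $B$ and $W$, we have $F(B\otimes W)\ge\gamma_2(W)F(B)$.
\end{lemma}

\begin{proof}
Assume $W\ne0$, and take $\gamma,u_q,v_j,p,r$ and $L$ as in Section~\ref{sec:lower}. View a noise $Z$ for $B\otimes W$ as a matrix with one column $Z_q$ for each query of $W$. Suppose that $\I_Z(bw_j^\top)\le1$ for every column $b$ of $B$ and every $j$.

Fix $b$, and put $Q(v)=\I_Z(b(Lv)^\top)$ for $v\in\R^d$. Then $Q(v_j)\le\gamma^{-2}$. The $v_j$ span $\R^d$, so by (a), $Q$ is a finite quadratic form. Lemma~\ref{lem:balanced} gives
\[
\E_{q\sim p}\,Q(u_q)=\E_{j\sim r}\,Q(v_j)\le\gamma^{-2}.
\]
For $q$ in the support of $p$, column $q$ of the matrix $b(Lu_q)^\top$ is $\|u_q\|_2^2\,b=b$. So $\I_{Z_q}(b)\le Q(u_q)$ by (b).

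Now draw $q\sim p$ independently of $Z$, and let $Z'=Z_q/\gamma$. This vector does not depend on the choice of $b$. By (b) and (c), $\I_{Z'}(b)\le1$ for every column $b$ of $B$. Hence $F(B)\le\E\|Z'\|_\infty\le\E\|Z\|_\infty/\gamma$.
\end{proof}

\paragraph{The Price of Continual Observation.}
It remains to apply the product theorem to prefix sums, and to give the accompanying upper bounds.

\begin{proof}[Proof of Theorem~\ref{thm:price}]
The matrices $A\otimes W$ and $W\otimes A$ differ by permutations of rows and columns. Theorem~\ref{thm:product} thus gives the lower bounds $\Omega(\gamma_2(A)\err(W))$ and $\Omega(\gamma_2(W)\err(A))$. Here $\gamma_2(A)=\Theta(\log n)$. Also $\err(A)=\Omega(\log^{3/2}n)$, by Theorem~\ref{thm:lower} for large $n$, and because releasing one bit needs error $\Omega(1)$ for bounded $n$.

For the upper bound, let $H=\lceil\log_2n\rceil+1$, and let $Z$ satisfy $\I_Z(w_j)\le1$ for all $j$. Run the binary tree mechanism with an independent copy of $\sqrt HZ$ at each node. One input entry shifts $H$ nodes by a column $w_j$, so by (d) and (b) its information is at most one. Each output adds up at most $H$ nodes. Thus $F(A\otimes W)\le H^{3/2}F(W)$, and Lemma~\ref{lem:smooth} completes the bound.

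The hypothesis of the last claim means that some $g_1\sim N(0,\Sigma_1)$ has $w_j^\top\Sigma_1^{-1}w_j\le1$ for all $j$ and $\E\|g_1\|_\infty=O(\err(W))$. The matrix $\Sigma_2=\gamma^2(LL^\top+I)$ satisfies the same constraints and has diagonal entries at most $2\gamma^2$. Take $Z\sim N(0,\Sigma)$ in the tree, where $\Sigma=2(\Sigma_1^{-1}+\Sigma_2^{-1})^{-1}$. Then $\I_Z(w_j)=w_j^\top\Sigma^{-1}w_j\le1$, and $\Sigma\preceq2\Sigma_i$ for $i=1,2$. At each time the noise is Gaussian with covariance at most $H^2\Sigma$. Its $\ell_\infty$ norm therefore has mean $O(H\err(W))$, and its coordinates have standard deviation $O(H\gamma)$. By Gaussian concentration, the expected maximum over the $n$ times is $O(H\err(W)+H\gamma\sqrt{\log n})$.
\end{proof}

\paragraph{Continual Observation Can Be Free under Pure DP.}
Fix $\eps>0$ and let $\delta=0$. Let $W$ be a histogram with $m\ge2^n$ bins, each containing $\lceil\ln m\rceil$ types. The packing argument of~\cite{HT10}, applied to inputs with $\lfloor\frac12\ln m\rfloor$ individuals in one bin, gives $\err^{\eps,0}(W)=\Omega(\log m)$. For continual release, add independent Laplace noise to the arrivals in each bin at each time. The error is $O(\log(nm)+\sqrt{n\log(nm)})=O(\log m)$. So the factor $\delta$ in Theorem~\ref{thm:product} cannot be replaced by a constant, although Theorem~\ref{thm:lower} holds uniformly in $\delta$.

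\appendix

\section{Balanced Factorizations}\label{app:balanced}

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
Take an optimal factorization in the smallest possible dimension. Both families of vectors span the space, since otherwise we could project one family onto the span of the other. So the dimension is $d$. Scale the vectors so that $W_{qj}=\gamma\langle u_q,v_j\rangle$ and the longest vector in each family has length one.

We must show that the convex hulls of $\{u_qu_q^\top:\|u_q\|_2=1\}$ and $\{v_jv_j^\top:\|v_j\|_2=1\}$ intersect. If they do not, there are a symmetric matrix $T$ and a number $a$ with $u_q^\top Tu_q<a<v_j^\top Tv_j$ for all these unit vectors. Replacing $T$ by $T-aI$, we may assume $a=0$. For small $s>0$, all the vectors $e^{sT}u_q$ and $e^{-sT}v_j$ then have length less than one. Their inner products are unchanged, which contradicts optimality.
\end{proof}

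\section{Reduction to Noise of Bounded Fisher Information}\label{app:smooth}

As in~\cite{BDKT12,BDL26}, we obtain noise by running the mechanism on a random input. We then add copies of this noise at all dyadic scales, so that the input bits hidden by the mechanism become the binary digits of uniform variables.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
For the first inequality we may assume $\delta>0$. If $\I_Z(b)\le1$ for all columns $b$, then $Bx+Z/(2\delta)$ is $(0,\delta)$-DP by (b) and (e).

For the second, let $M$ be $(\eps,\delta)$-DP with error $\alpha$. Let $Z=M(X)-BX$ for a uniform binary vector $X$. With independent copies $Z_{s,l}$ of $Z$, define
\[
Y=\sum_{s\ge1}2^{-s}\sum_{l=1}^{30s}Z_{s,l}.
\]
The series converges absolutely almost surely, and $\E\|Y\|_\infty\le60\alpha$. We show that $\I_Y(b)\le10$ for every column $b$. Then $F(B)\le60\sqrt{10}\,\alpha\le200\alpha$.

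Let $b$ be column $i$. For neighbors $x,x'$ and any event $E$, privacy gives
\[
\Pr[M(x)\notin E]+\Pr[M(x')\in E]\ge e^{-\eps}(1-\delta)>\tfrac14 .
\]
So the two output laws share a component of mass $1/4$. We may therefore generate each copy of $Z$ using a coin that is independent of $X$ and shows heads with probability $1/4$. On heads, the output is drawn from the component shared by the two values of $X_i$. In that case $Z=Z'-X_ib$, where $X_i$ is a fair bit independent of $Z'$.

Split the copies at scale $s$ into three groups of size $10s$. Call the scale bad if some group has no heads. This has probability at most $3(3/4)^{10s}\le3\cdot16^{-s}$. Let $S$ be the last bad scale, or $0$ if there is none. Then
\[
\E\,4^S\le1+3\sum_{s\ge1}4^{-s}=2 .
\]
Condition on all the coins. At each scale $s>S$, select the first copy with heads in each group. The bits $X_i$ of the selected copies are fair, and independent of each other and of all the other randomness. Hence
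\[
Y=Y'-2^{-S}\tau\,b,
\]
where $\tau$ is a sum of three independent uniform variables on $[0,1]$ and is independent of $Y'$.

The density $\pi$ of $\tau$ is $C^1$ and symmetric about $3/2$. It equals $x^2/2$ on $[0,1]$ and $3/4-(x-3/2)^2$ on $[1,2]$. Integration by parts gives $\I_\tau(1)\le\int_0^3(\pi')^2/\pi\le2+\frac23+2<5$. Conditioning also on $Y'$ and using (b) and (c), we obtain $\I_Y(b)\le5\,\E\,4^S\le10$.
\end{proof}

\end{document}
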